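# A RANK-THREE SECANT UPDATE FOR NONCONVEX MINIMIZATION AND THE LIMITS OF THE SECANT CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract** The BFGS method can fail on nonconvex functions, and the usual remedies give up the secant condition. We ask what a line search method can guarantee if its matrices are symmetric, positive definite and satisfy the secant condition at every iteration. Suppose that the objective function has $n\ge 3$ variables, a bounded level set and a Lipschitz continuous gradient. We give an explicit choice of the free vector in the rank-three family of Yabe and Yamaki for which the gradients satisfy $\liminf\|g_k\|=0$ under exact line searches with sufficient decrease. Under the strong Wolfe conditions with curvature constant $c_2$, they satisfy $\liminf\|g_k\|\le c_2\limsup\|g_k\|$. No deterministic method of this class that uses only values and derivatives at the iterates can improve the factor $c_2$. For $n=2$, no factor below one can be guaranteed. Depending on its parameters, our method either has an explicit global rate, or becomes the BFGS method after finitely many iterations whenever it converges to a smooth nondegenerate minimizer.

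## 1. Introduction

Our subject is the problem

**[UMP]**
$$\text{minimize } f(x),\qquad x\in\mathbb R^n,$$

where $f$ is smooth but need not be convex. We write $g_k=\nabla f(x_k)$ and study line search methods of the following type, in which $H_k$ plays the role of an inverse Hessian.

**Algorithm [SSP]**

Step 0. Choose $x_0\in\mathbb R^n$ and a symmetric positive definite matrix $H_0$. Let $k=0$.

Step 1. Stop if $g_k=0$.

Step 2. Compute $d_k=-H_kg_k$.

Step 3. Find a step size $\alpha_k>0$, and put $s_k=\alpha_kd_k$, $x_{k+1}=x_k+s_k$ and $y_k=g_{k+1}-g_k$.

Step 4. Choose $H_{k+1}$ subject to the SSP-condition below. Increase $k$ by one and return to Step 1. □

**[SSP-Condition]** The matrix $H_{k+1}$ is symmetric, is positive definite, and satisfies the secant condition
$$H_{k+1}y_k=s_k. \tag{1.1}$$

The name is due to Yabe and Yamaki [18], who described all such matrices and analyzed the local convergence of a family of rank-three updates. Step sizes are commonly required to satisfy the strong Wolfe conditions
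$$f(x_{k+1})\le f(x_k)+c_1g_k^Ts_k, \tag{1.2}$$
$$|\tau_k|\le c_2,\qquad\text{where}\quad \tau_k=\frac{g_{k+1}^Ts_k}{g_k^Ts_k}, \tag{1.3}$$
with constants $c_1,c_2\in(0,1)$. We call a step *exact* if $\tau_k=0$.

Powell [14] proved global convergence of the BFGS method for convex functions. Without convexity there are many counterexamples. Powell [15] gave one in the plane whose steps go to local minimizers on the search lines, and Dai [2] treated Wolfe steps. Mascarenhas [12, 13] gave examples with exact line searches, the second with bounded level sets, and Dai [3] gave a polynomial example. Recently Diao [5] covered all Wolfe constants by a planar example with unbounded level sets. Changing the parameter of the Broyden family does not help, because its members generate the same points under exact line searches (Dixon [6]).

On the positive side, Powell [16] proved convergence for twice continuously differentiable functions of two variables with bounded level sets, provided that each step goes to the first local minimizer. For general $n$, Li and Fukushima obtained convergence by modifying $y_k$ [10] or by skipping updates [11]. Both devices abandon (1.1).

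It is therefore natural to ask whether the failure belongs to the BFGS formula or to the SSP-condition itself. The family in [18] is a good place to look, because its parameter is a vector and Dixon's theorem does not apply to it. For functions with a bounded level set and a Lipschitz continuous gradient, we obtain the following answer.

1. If $n\ge3$, an explicit member of this family satisfies $\liminf\|g_k\|=0$ under exact line searches with sufficient decrease. These include searches for the global minimizer or the first local minimizer along $d_k$. For arbitrary strong Wolfe steps, the same method satisfies
$$\liminf_{k\to\infty}\|g_k\|\le c_2\limsup_{k\to\infty}\|g_k\|. \tag{1.4}$$
2. If $n\ge2$, every deterministic choice of the matrices that is based on values and derivatives at the iterates admits a function and strong Wolfe steps for which the two sides of (1.4) are equal and positive.
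3. If $n=2$, no such choice guarantees (1.4), even with $c_2$ replaced by another factor below one.

To our knowledge, no update that always satisfies the SSP-condition was previously known to have the first property, and the earlier counterexamples with bounded level sets do not cover arbitrary updates when $n\ge3$. The third statement is a quantitative refinement of the planar examples in [15, 2].

Section 2 contains the two negative results. In Section 3 we construct the method (Subsection 3.1), prove its global convergence properties (Subsection 3.2), and show q-superlinear convergence under the usual local assumptions (Subsection 3.3). Section 4 discusses the hypotheses.

We use $\|\cdot\|$ for the Euclidean norm and consider only runs in which $g_k\ne0$ for all $k$. We set
$$\ell_k=\|s_k\|,\qquad \delta_k=-\frac{g_k^Ts_k}{\ell_k}>0,\qquad\text{so that}\qquad s_k^Ty_k=(1-\tau_k)\delta_k\ell_k. \tag{1.5}$$

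## 2. Restrictions Imposed by the SSP-condition

We begin with what all methods of the class have in common. For $\tau_k<1$, define the *interpolated gradient*
$$\hat g_k=\frac{g_{k+1}-\tau_kg_k}{1-\tau_k}=g_k+\frac{y_k}{1-\tau_k}=g_{k+1}+\frac{\tau_k}{1-\tau_k}\,y_k. \tag{2.1}$$
It is orthogonal to $s_k$, and it equals $g_{k+1}$ if the step is exact. For a strictly convex quadratic function, it is the gradient at the minimizer on the search line.

**Lemma 1** *Let $\tau_k<1$, and let $H_{k+1}$ satisfy the SSP-condition.*

*(a) If $\tau_k=0$, then $y_k^Td_{k+1}=0$.*

*(b) If $\hat g_k=0$, then $d_{k+1}=\tau_ks_k/(1-\tau_k)$.*

**Proof.** By (1.1) and (2.1), $d_{k+1}=-H_{k+1}\hat g_k+\tau_ks_k/(1-\tau_k)$. Moreover $y_k^TH_{k+1}\hat g_k=s_k^T\hat g_k=0$. □

Part (a) is the familiar conjugacy relation. Part (b) shows that an inexact step can leave a method no choice of direction, whatever the dimension.

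By an *SSP-rule* we mean a deterministic prescription of the matrices in Algorithm [SSP], in which $H_k$ may depend on $x_0,\dots,x_k$ and on the values of $f$ and all its derivatives at these points. We assume neither continuity nor any bound on the rank of $H_{k+1}-H_k$.

We construct examples against a given rule step by step. Having selected $x_k$ and a vector $g_k$, we declare that $f$ agrees near $x_k$ with
$$P_k(x)=f_k+g_k^T(x-x_k)+2^{-k}\|x-x_k\|^2,\qquad f_k=\sum_{i<k}g_i^Ts_i. \tag{2.2}$$
The rule then determines $d_k$, and we select $x_{k+1}$ on the resulting ray. Since $f_{k+1}=f_k+g_k^Ts_k$, condition (1.2) holds for every $c_1\in(0,1)$. The next lemma joins the declarations into one function.

**Lemma 2** *Let $\{x_k\}$ be bounded, and let $g_k=h(x_k)G_k$, where $h\in C^\infty(\mathbb R^n)$ and $G_k\in\mathbb R^n$. Suppose that there are $G\in\mathbb R^n$, $c>0$ and $q\in(0,1)$ such that*

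*(i) $\|x_k-x_i\|\ge c(k+1)^{-2}$ whenever $i\ne k$;*

*(ii) $h$ is constant on the ball of radius $c$ about each $x_k$;*

*(iii) $\|G_k-G\|+|G^Ts_k|=O(q^k)$.*

*Then some $f\in C^\infty(\mathbb R^n)$ equals $\|x\|^2$ outside a ball and equals $P_k$ near $x_k$ for every $k$.*

**Proof.** We may assume that $q\ge1/2$. By (iii) and boundedness, $g_k^Ts_k=O(q^k)$. Hence there are numbers $f_\infty$ and $\zeta$ with
$$f_k=f_\infty+O(q^k),\qquad G^Tx_k=\zeta+O(q^k).$$
Put $F(x)=f_\infty+h(x)(G^Tx-\zeta)$.

By (i), the closed balls with centers $x_k$ and radii $b_k=c(k+1)^{-2}/3$ are disjoint. By (ii), $P_k-F$ is a quadratic polynomial in $x-x_k$ on the $k$th ball, and its coefficients are $O(q^k)$. Let $\chi$ be a smooth function that is supported in the unit ball and equals one near the origin, and consider
$$F(x)+\sum_{k=0}^\infty\chi\Bigl(\frac{x-x_k}{b_k}\Bigr)\bigl(P_k(x)-F(x)\bigr).$$
The derivatives of order $j$ of the $k$th term are uniformly $O((k+1)^{2j}q^k)$. The sum is therefore of class $C^\infty$, and it equals $P_k$ near $x_k$. A smooth cutoff outside a ball containing all the supports changes it into $\|x\|^2$ for large $x$. □

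We can now treat all rules in all dimensions $n\ge2$.

**Theorem 1** *Let $n\ge2$, $c_2\in(0,1)$, $x_0\in\mathbb R^n$ and an SSP-rule be given. There exist $f\in C^\infty(\mathbb R^n)$, equal to $\|x\|^2$ outside a ball, and step sizes that satisfy (1.2) for every $c_1\in(0,1)$ as well as (1.3), such that*
$$\liminf_{k\to\infty}\|g_k\|=c_2\limsup_{k\to\infty}\|g_k\|>0.$$

**Proof.** Take $u_0\ne0$ and declare $g_0=-c_2u_0$. The rule gives $d_0$. Choose $u_1\ne0$ orthogonal to $d_0$. Since $u_0^Td_0\ne0$, the vectors $u_0$ and $u_1$ are linearly independent. For $j\ge0$, define
$$u_{j+2}=\frac{u_{j+1}+c_2u_j}{1+c_2},\qquad g_{2j}=-c_2u_j,\qquad g_{2j+1}=u_{j+1}. \tag{2.3}$$
All $u_j$ lie on the segment from $u_0$ to $u_1$, which misses the origin, and
$$u_{j+2}-u_{j+1}=-\frac{c_2}{1+c_2}(u_{j+1}-u_j).$$
Thus $u_j$ converges geometrically to a vector $G\ne0$.

Let $x_1=x_0+4d_0/\|d_0\|$. We select the remaining points so that, for every $j\ge0$,
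$$\|x_{2j}-x_1\|=3+\frac1{j+1},\qquad \|x_{2j+1}-x_1\|=1-\frac1{j+1},\qquad \tau_{2j}=0. \tag{2.4}$$
These relations hold for $j=0$. Suppose that they hold for some $j$. Since $y_{2j}=(1+c_2)u_{j+2}$, Lemma 1(a) gives $u_{j+2}^Td_{2j+1}=0$. Let $x_{2j+2}$ be the point at which the ray from $x_{2j+1}$ along $d_{2j+1}$ has distance $3+1/(j+2)$ from $x_1$.

By (2.3), $g_{2j+2}=-c_2g_{2j+1}$. Hence $\tau_{2j+1}=-c_2$ and $\hat g_{2j+1}=0$. By Lemma 1(b), $d_{2j+2}$ is a negative multiple of $s_{2j+1}$, so the method must return along the same line. Let $x_{2j+3}$ be a point strictly between $x_{2j+2}$ and $x_{2j+1}$ whose distance from $x_1$ is $1-1/(j+2)$. The step $s_{2j+2}$ is parallel to $d_{2j+1}$ and therefore orthogonal to $u_{j+2}=g_{2j+3}$. This proves (2.4) for $j+1$.

It remains to apply Lemma 2. Boundedness and (i) follow from (2.4). Take $G_k=u_{\lceil k/2\rceil}$ and a smooth function $h$ that equals $1$ for $\|x-x_1\|\le3/2$ and $-c_2$ for $\|x-x_1\|\ge5/2$. Then $g_k=h(x_k)G_k$, and (ii) holds. Finally, the steps $s_{2j+1}$ and $s_{2j+2}$ are bounded and orthogonal to $u_{j+2}$, so the geometric convergence of $u_j$ gives (iii).

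For the resulting function, $g_{2j+1}\to G$ and $g_{2j}\to-c_2G$. □

The construction also works with $c_2$ replaced by $1$. Its steps then satisfy the weak Wolfe conditions for all constants, and $\|g_k\|$ has a positive limit.

In the plane, Lemma 1(a) alone determines the search ray. This is the mechanism of the examples in [15, 2, 5]. The following version makes the gradient norms nearly constant while keeping the level sets bounded.

**Theorem 2** *Let $n=2$, $\nu\in(0,1)$, $x_0\in\mathbb R^2$ and an SSP-rule be given. There exist $f\in C^\infty(\mathbb R^2)$, equal to $\|x\|^2$ outside a ball, and exact steps that satisfy (1.2) for every $c_1\in(0,1)$, such that each $x_{k+1}$ is a strict local minimizer on the search line and*
$$\liminf_{k\to\infty}\|g_k\|=\nu\limsup_{k\to\infty}\|g_k\|>0.$$

**Proof.** Choose an odd integer $N\ge3$ with $\kappa=2^{2-N}\nu/(1-\nu^2)<1$. Let $\{h_k\}$ be the $N$-periodic sequence with
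$$(h_0,\dots,h_{N-1})=(\nu,-1,1,\dots,-1,1).$$
We declare $g_k=h_kG_k$. Here $G_0\ne0$ is arbitrary, $G_1\ne0$ is orthogonal to the direction $d_0$ given by the rule, and
$$G_{k+2}=\frac{h_{k+1}G_{k+1}-h_kG_k}{h_{k+1}-h_k}=\frac{y_k}{h_{k+1}-h_k}. \tag{2.5}$$
The vectors $G_0$ and $G_1$ are linearly independent, and all $G_k$ lie on the affine line through them. With $V=h_0(G_1-G_0)$, relation (2.5) gives
$$h_k(G_{k+1}-G_k)=\pi_kV,\qquad \pi_0=1,\qquad \pi_{k+1}=\frac{h_{k+1}}{h_{k+1}-h_k}\pi_k.$$
Over one period, the ratios $\pi_{k+1}/\pi_k$ are $1/(1+\nu)$, then $1/2$ repeated $N-2$ times, and finally $-\nu/(1-\nu)$. Thus $\pi_{k+N}=-\kappa\pi_k$, and $\pi_k$ has the sign $(-1)^{\lfloor k/N\rfloor}$. In particular, $G_k$ converges geometrically to a vector $G$, and $G,V$ form a basis of $\mathbb R^2$.

Let $\{\xi_k\}$ be the $2N$-periodic sequence with
$$(\xi_0,\dots,\xi_{2N-1})=(0,2,\dots,2N-2,\;2N-1,2N-3,\dots,1).$$
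We claim that the points can be selected so that
$$G_{k+1}^Td_k=0,\qquad V^T(x_k-x_0)=\xi_k+\frac{k}{4(k+1)}. \tag{2.6}$$
This is true for $k=0$. If it is true for $k$, then $0>g_k^Td_k=-\pi_kV^Td_k$, so $V^Td_k$ has the sign of $\pi_k$. The increment of $V^Tx_k$ required by (2.6) has the same sign, and hence is produced by some $\alpha_k>0$. This step is exact. Lemma 1(a) and (2.5) then give $G_{k+2}^Td_{k+1}=0$, which proves the claim.

Since $G-G_{k+1}$ is a geometrically small multiple of $V$ and $V^Ts_k$ is bounded, $G^Ts_k=(G-G_{k+1})^Ts_k$ tends to zero geometrically. This gives (iii) of Lemma 2. Both $G^Tx_k$ and $V^Tx_k$ are bounded, and therefore so is $x_k$. Condition (i) follows from (2.6). For (ii), take $h(x)=\varphi(V^T(x-x_0))$, where $\varphi$ is smooth and equals $h_k$ on $[\xi_k-1/3,\xi_k+1/3]$ for $0\le k<2N$.

Lemma 2 now supplies $f$. By (2.2), each exact step ends at a strict local minimizer on its line. The last assertion follows from $\|g_k\|=|h_k|\,\|G_k\|$. □

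The steps in Theorem 2 need not go to the first local minimizer, so there is no conflict with [16].

## 3. Application of the Rank-Three Family to Nonconvex Problems

### 3.1. Choice of the parameter vector

Throughout this section, $n\ge3$. We show that Theorem 1 then describes the best possible guarantee. Consider the updates
$$H_{k+1}=\bar H_k+w_kw_k^T,\qquad \bar H_k=H_k-\frac{H_ky_ky_k^TH_k}{y_k^TH_ky_k}+\frac{s_ks_k^T}{s_k^Ty_k},\qquad w_k^Ty_k=0. \tag{3.1}$$
Here $\bar H_k$ is the DFP matrix, so $H_{k+1}$ satisfies the SSP-condition whenever $s_k^Ty_k>0$. Formula (3.1) is the inverse general form at the end of Section 2 of [18], with $\tilde\Phi^T\tilde\Phi=H_k$ and with the parameter vector $\tilde u$ given by
$$\tilde\Phi^T\tilde u=\frac{H_ky_k}{y_k^TH_ky_k}+\frac{w_k}{(y_k^TH_ky_k)^{1/2}}.$$
The BFGS update corresponds to
$$w_k=(y_k^TH_ky_k)^{1/2}\Bigl(\frac{s_k}{s_k^Ty_k}-\frac{H_ky_k}{y_k^TH_ky_k}\Bigr). \tag{3.2}$$

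Our choice of $w_k$ combines two ideas. First, while the gradients stay away from zero, the Hestenes–Stiefel direction [8] can keep deteriorating only through long steps. Gilbert and Nocedal [7] used this property, together with boundedness of the level set, after truncating the conjugate gradient coefficient at zero. That truncation destroys conjugacy, so it is not available here.

Second, a step orthogonal to
$$r_k=x_k-x_0$$
increases $\|r_k\|^2$ by $\ell_k^2$. Long steps of this kind cannot continue in a bounded set. This device is known from balancing games (Spencer [17], Kohn and Serfaty [9]). A third dimension lets us turn the Hestenes–Stiefel direction toward $r_{k+1}^\perp$ without leaving $y_k^\perp$.

Fix $\theta\ge0$ and $\mu\in(0,1/2)$, and put $\varepsilon_k=(k+1)^{-\mu}$.

**Algorithm [R3]** Run Algorithm [SSP] with the update (3.1), where $w_k$ is found as follows when $g_{k+1}\neq0$.

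Step 4.1. Compute
$$M_k=\max_{0\le i\le k}\frac{\|y_i\|^2}{s_i^Ty_i},\qquad \eta_k=\min_{0\le i\le k}\bigl(\|\hat g_i\|+\varepsilon_i\bigr).$$
If $\hat g_k=0$ or $M_k\le\lfloor\theta/\eta_k\rfloor$, take the BFGS vector (3.2) and omit Steps 4.2 and 4.3.

Step 4.2. Choose a unit vector $v_k$ with
$$v_k^Ty_k=v_k^Tr_{k+1}=0,\qquad v_k^Tg_{k+1}\le0,$$
and compute
$$\beta_k=\frac{\hat g_k^Ty_k}{s_k^Ty_k},\qquad \bar d_k=-\bar H_kg_{k+1},\qquad \lambda_k=\frac{\|\bar d_k\|}{\|\hat g_k\|}.$$

Step 4.3. Put $z_k=-\hat g_k+\beta_ks_k+t_kv_k$, where $t_k$ is the smallest nonnegative number for which
$$\varepsilon_{k+1}\bigl\|\lambda_k^{-1}\bar d_k+z_k\bigr\|\ge|\beta_k\,r_{k+1}^Ts_k|. \tag{3.3}$$
Take $w_k=\bigl(\lambda_k/(-g_{k+1}^Tz_k)\bigr)^{1/2}z_k$. □

We say that update $k$ is *deflected* if Steps 4.2 and 4.3 are used. The vector $v_k$ exists because $n\ge3$, and $t_k$ is either zero or a root of a quadratic equation. An update takes $O(n^2)$ operations and no extra evaluations of $f$ or its gradient.

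The vector $w_k$ is admissible. Indeed, $z_k^Ty_k=0$ by the choice of $\beta_k$ and $v_k$. Since $g_{k+1}-\hat g_k$ is a multiple of $y_k$ and $\hat g_k^Ts_k=0$, we also have
$$-g_{k+1}^Tz_k=-\hat g_k^Tz_k=\|\hat g_k\|^2-t_kg_{k+1}^Tv_k\ge\|\hat g_k\|^2>0. \tag{3.4}$$
After a deflected update, the search direction is
$$d_{k+1}=\bar d_k+\lambda_kz_k. \tag{3.5}$$

### 3.2. Global convergence

We make the following assumptions on the function and the steps.

(A1) $f$ is continuously differentiable, and $\Omega=\{x\mid f(x)\le f(x_0)\}$ lies in the ball of some radius $R$ about $x_0$.

(A2) There is a constant $L>0$ with $\|\nabla f(x)-\nabla f(x')\|\le L\|x-x'\|$ for all $x,x'\in\Omega$.

(A3) There are constants $\omega>0$ and $c_2\in[0,1)$ such that, for every $k$,
$$f(x_{k+1})\le f(x_k)-\omega\delta_k^2,\qquad|\tau_k|\le c_2.$$

The update uses none of these constants. Strong Wolfe steps satisfy (A3) with $\omega=c_1(1-c_2)/L$, because (1.5) and (A2) give $\ell_k\ge(1-c_2)\delta_k/L$. Steps to a global minimizer or to the first local minimizer on the ray satisfy it with $\omega=1/(2L)$ and $c_2=0$. To see this, note that $f$ is strictly decreasing on the initial segment of length $\delta_k/L$ and loses at least $\delta_k^2/(2L)$ there.

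With $\Delta=f(x_0)-\min f$ and $D=(\Delta/\omega)^{1/2}$, assumption (A3) yields
$$\sum_{k=0}^\infty\delta_k^2\le D^2. \tag{3.6}$$
We measure the radial part of a step by $\rho_k=|r_k^Ts_k|/\ell_k$, and write $L'=L/(1-c_2)$. The next lemma describes one deflected update.

**Lemma 3** *Suppose that (A1)–(A3) hold and that update $k$ is deflected. Then*
$$\rho_{k+1}\le\varepsilon_{k+1}+\frac{2R\,\delta_{k+1}}{\|\hat g_k\|} \tag{3.7}$$
*and*
$$\frac{\delta_k}{\delta_{k+1}}\le\frac1{\|\hat g_k\|}\Bigl(2\delta_k+\frac{L'}{\varepsilon_{k+1}}\,\ell_k(\varepsilon_{k+1}+\rho_k+\ell_k)\Bigr). \tag{3.8}$$

**Proof.** By (3.5), $s_{k+1}$ is a positive multiple of
$$p=\lambda_k^{-1}\bar d_k+z_k=b+\beta_ks_k+t_kv_k,\qquad b=\lambda_k^{-1}\bar d_k-\hat g_k.$$
The choice of $\lambda_k$ gives $\|b\|\le2\|\hat g_k\|$. Since $g_{k+1}^T\bar d_k<0$, relation (3.4) implies
$$\delta_{k+1}=\frac{-g_{k+1}^Tp}{\|p\|}\ge\frac{\|\hat g_k\|^2}{\|p\|}. \tag{3.9}$$
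From $r_{k+1}^Tv_k=0$ and (3.3) we obtain
$$|r_{k+1}^Tp|\le2R\|\hat g_k\|+\varepsilon_{k+1}\|p\|.$$
Dividing by $\|p\|$ and using (3.9) proves (3.7).

If $t_k=0$, then $\|p\|\le2\|\hat g_k\|+|\beta_k|\ell_k$. If $t_k>0$, then (3.3) holds with equality. Since $|r_{k+1}^Ts_k|\le\ell_k(\rho_k+\ell_k)$, we have in both cases
$$\|p\|\le2\|\hat g_k\|+\frac{|\beta_k|}{\varepsilon_{k+1}}\,\ell_k(\varepsilon_{k+1}+\rho_k+\ell_k).$$
By (1.5) and (A2), $|\beta_k|\le L'\|\hat g_k\|/\delta_k$. Substituting these bounds into (3.9) gives (3.8). □

Inequality (3.7) makes the steps short on average, and (3.8) then forces $\delta_k$ to grow. This limits the length of a run of deflected updates on which $\hat g_k$ stays away from zero.

**Lemma 4** *Suppose that (A1)–(A3) hold. Let $0\le J<K$ and $\gamma>0$. Assume that update $k$ is deflected and $\|\hat g_k\|\ge\gamma$ whenever $\max(J-1,0)\le k<K$. Then*
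$$(K-J)\,\delta_J\le C\Bigl(\frac{K^{1-\mu}}{\gamma}+\frac{K^{\mu}}{\gamma^{m}}\Bigr) \tag{3.10}$$
*with $m=3$, where $C$ depends only on $L,R,\Delta,\omega,c_2$ and $\mu$. If the steps also satisfy (1.2), then (3.10) holds with $m=2$ and a constant that depends in addition on $c_1$.*

**Proof.** All sums below run over $J\le k<K$. By (3.7), and by $\rho_0=0$ if $J=0$, these indices satisfy
$$\rho_k\le\varepsilon_k+2R\delta_k/\gamma. \tag{3.11}$$
Set
$$S=\sum\ell_k^2,\qquad E=\sum\varepsilon_k^2\le\frac{K^{1-2\mu}}{1-2\mu},\qquad T=\frac R\gamma\sum\ell_k\delta_k.$$
We sum the inequalities $\ell_k^2\le\|r_{k+1}\|^2-\|r_k\|^2+2\ell_k\rho_k$, and use (3.11) and $2\ell_k\varepsilon_k\le\ell_k^2/2+2\varepsilon_k^2$. The result is
$$S\le2R^2+4E+8T. \tag{3.12}$$
By (3.6) and the Cauchy–Schwarz inequality,
$$8T\le\frac{8RD}{\gamma}\sqrt S\le\frac S2+\frac{32R^2D^2}{\gamma^2}.$$
Under (1.2) we may use instead $T\le R\Delta/(c_1\gamma)$. In either case, (3.12) gives
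$$S+E+T\le C_1\bigl(K^{1-2\mu}+\gamma^{1-m}\bigr), \tag{3.13}$$
where $C_1$ depends only on the quantities named in the lemma.

Next, (3.11) and $\varepsilon_{k+1}\le\varepsilon_k$ imply
$$\sum\ell_k(\varepsilon_{k+1}+\rho_k+\ell_k)\le2\sum\ell_k\varepsilon_k+2T+S\le2(S+E+T).$$
We also have $\sum\delta_k\le DK^{1/2}\le DK^{1-\mu}$ and $1/\varepsilon_{k+1}\le(2K)^\mu$. Summing (3.8) and using (3.13), we find
$$\sum\frac{\delta_k}{\delta_{k+1}}\le\frac1\gamma\Bigl(2DK^{1-\mu}+2L'C_1(2K)^\mu\bigl(K^{1-2\mu}+\gamma^{1-m}\bigr)\Bigr).$$
On the other hand, $\delta_J\le D$ and $\delta_K\le D$. The inequality of arithmetic and geometric means therefore gives
$$\sum\frac{\delta_k}{\delta_{k+1}}\ge(K-J)\Bigl(\frac{\delta_J}{\delta_K}\Bigr)^{1/(K-J)}\ge(K-J)\frac{\delta_J}{D}.$$
The last two estimates prove (3.10). □

We come to the main theorem.

**Theorem 3** *Let $n\ge3$, $\theta\ge0$ and $0<\mu<1/2$, and suppose that (A1)–(A3) hold. Then Algorithm [R3] satisfies*
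$$\liminf_{k\to\infty}\|\hat g_k\|=0.$$

**Proof.** Suppose that $\|\hat g_k\|\ge\gamma>0$ for all large $k$. Then the nonincreasing sequence $\eta_k$ has a positive limit, so $\lfloor\theta/\eta_k\rfloor$ is eventually equal to an integer $M$. Since $M_k$ is nondecreasing, there are two cases.

In the first case, $M_k>M$ for all large $k$. Then all late updates are deflected, and (3.10) holds for some fixed $J$ and every $K>J$. This is impossible, because its right-hand side is $o(K)$.

In the second case, $M_k\le M$ for all $k$. Then all updates from some index $J$ on are BFGS updates, and we use Powell's trace and determinant argument [14]. By (3.6) and $\ell_k\le2R$, we have $\delta_k\ell_k\to0$. Consequently
$$\|y_k\|^2\le Ms_k^Ty_k\le2M\delta_k\ell_k\to0.$$
It follows from (2.1) that $\hat g_k-g_k\to0$, so $\liminf\|g_k\|\ge\gamma$. Put
$$B_k=H_k^{-1},\qquad a_k=\frac{\|B_ks_k\|^2}{s_k^TB_ks_k},\qquad a'_k=\frac{s_k^Ty_k}{s_k^TB_ks_k}.$$
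Since $B_ks_k=-\alpha_kg_k$,
$$a_ka'_k=\frac{(1-\tau_k)\|g_k\|^2}{\delta_k\ell_k}\to\infty. \tag{3.14}$$
The trace and determinant formulae of the BFGS update give, for $K>J$,
$$\operatorname{tr}B_K+\sum_{k=J}^{K-1}a_k\le\operatorname{tr}B_J+M(K-J),\qquad \prod_{k=J}^{K-1}a'_k=\frac{\det B_K}{\det B_J}\le\frac{(\operatorname{tr}B_K)^n}{\det B_J}.$$
Hence the geometric means of $a_J,\dots,a_{K-1}$ and of $a'_J,\dots,a'_{K-1}$ remain bounded as $K\to\infty$. This contradicts (3.14). □

In terms of the gradients at the iterates, the theorem reads as follows.

**Corollary 1** *Under the assumptions of Theorem 3, inequality (1.4) holds. Moreover, $\liminf\|g_k\|=0$ if $\tau_k\to0$, or if*
$$|\tau_k|\,\|g_k\|\le c_2\|g_{k+1}\|\qquad\text{for all }k. \tag{3.15}$$
*In particular, this is true when the steps are exact.*

**Proof.** The gradients are bounded, and (2.1) gives
$$\|g_{k+1}\|\le2\|\hat g_k\|+|\tau_k|\,\|g_k\|. \tag{3.16}$$
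Under (3.15), this implies $\|g_{k+1}\|\le2\|\hat g_k\|/(1-c_2)$. All assertions follow by passing to a subsequence on which $\hat g_k\to0$. □

Together, Theorem 1 and Corollary 1 show that, for $n\ge3$, the constant $c_2$ is exactly the smallest factor in (1.4) that an SSP-rule can guarantee for all strong Wolfe steps. Condition (3.15) is (1.3) written for the normalized gradients. If $c_2>0$, it holds near every exact step that ends at a nonstationary point, so full convergence does not require exact searches.

For $\theta=0$, Lemma 4 also provides a rate.

**Theorem 4** *Let $n\ge3$ and $\theta=0$, and suppose that (A1)–(A3) hold. Assume either that $\mu=1/4$, or that $\mu=1/3$ and the steps also satisfy (1.2). Then Algorithm [R3] satisfies*
$$\min_{0\le k<K}\|\hat g_k\|\le C'K^{-\mu}\qquad(K\ge1),$$
*where $C'$ depends only on $L,R,\Delta,\omega,c_2,\delta_0$ and, in the second case, $c_1$. Under (3.15), and in particular for exact steps, a bound of the same form holds for $\min_{k\le K}\|g_k\|$.*

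**Proof.** Let $\gamma=\min_{k<K}\|\hat g_k\|$. We may assume that $\gamma>0$. Since $M_k>0$, updates $0,\dots,K-1$ are deflected. Apply Lemma 4 with $J=0$. In both cases $1-\mu=m\mu$, so (3.10) becomes
$$\delta_0\le C\bigl((\gamma K^\mu)^{-1}+(\gamma K^\mu)^{-m}\bigr).$$
Therefore $\gamma K^\mu\le\max(1,2C/\delta_0)$. The last assertion follows from (3.16). □

### 3.3. Q-superlinear convergence

For $\theta>0$, the test in Step 4.1 switches the deflection off near a nondegenerate minimizer. We use two results of Byrd and Nocedal [1, Theorems 2.1 and 3.2]. They concern matrices $B_k$ generated by BFGS updates with $s_k^Ty_k>0$ from any symmetric positive definite initial matrix.

(B1) If $s_k^Ty_k/\|s_k\|^2$ is bounded away from zero and $\|y_k\|^2/s_k^Ty_k$ is bounded, then there is $c>0$ such that $s_k^TB_ks_k\ge c\|s_k\|\,\|B_ks_k\|$ for at least half of the indices in every initial segment.

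(B2) If $A$ is symmetric positive definite and $\sum\|y_k-As_k\|/\|s_k\|<\infty$, then $\|(B_k-A)s_k\|/\|s_k\|\to0$.

**Theorem 5** *Let the assumptions of Theorem 3 hold with $\theta>0$. Suppose that $x_k\to x_*$, that $\nabla^2f$ exists and is Lipschitz continuous near $x_*$, and that $A=\nabla^2f(x_*)$ is positive definite. Then $\nabla f(x_*)=0$, and only finitely many updates are deflected. The convergence is q-superlinear if either*

*(a) $\tau_k\to0$, or*

*(b) $\alpha_k=1$ is taken whenever it satisfies (1.2) and (1.3), where $0<c_1<1/2$ and $c_2>0$.*

**Proof.** Since $y_k\to0$, relation (2.1) gives $\hat g_k\to\nabla f(x_*)$. By Theorem 3 this limit is zero, and hence $\eta_k\to0$. With $\sigma_k=\max(\|x_k-x_*\|,\|x_{k+1}-x_*\|)$, we have
$$\|y_k-As_k\|=O(\sigma_k\|s_k\|). \tag{3.17}$$
Thus $M_k$ is bounded, whereas $\lfloor\theta/\eta_k\rfloor\to\infty$. All updates from some index on are therefore BFGS updates.

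By (3.17), result (B1) applies to a tail of the sequence $B_k=H_k^{-1}$. It gives $\delta_k\ge c\|g_k\|$ for at least half of the indices in every initial segment of that tail. Near $x_*$, the quantities $\|g_k\|^2$, $f(x_k)-f(x_*)$ and $\|x_k-x_*\|^2$ are comparable. By (A3), $f(x_k)-f(x_*)$ never increases and is reduced by a fixed factor at each of these indices. Hence $\sum\sigma_k<\infty$.

Now (B2) gives the Dennis–Moré condition [4], which we write as
$$g_k=-Ad_k+o(\|d_k\|). \tag{3.18}$$
Substituting (3.17) and (3.18) into $s_k^Ty_k=-(1-\tau_k)g_k^Ts_k$ yields $\alpha_k=(1-\tau_k)(1+o(1))$. Thus $\alpha_k\to1$ in case (a).

In case (b), Taylor expansion and (3.18) give
$$f(x_k+d_k)-f(x_k)=\bigl(\tfrac12+o(1)\bigr)g_k^Td_k,\qquad \nabla f(x_k+d_k)^Td_k=o(|g_k^Td_k|),$$
so $\alpha_k=1$ for all large $k$. In both cases,
$$g_{k+1}=g_k+y_k=(\alpha_k-1)Ad_k+o(\|d_k\|)=o(\|g_k\|).$$
Since $A$ is nonsingular, this is q-superlinear convergence. □

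## 4. Concluding Remarks

For $n\ge3$, a bounded level set and a Lipschitz continuous gradient, the failure of the BFGS method under exact line searches with sufficient decrease can be removed by choosing the vector parameter of [18], with the secant condition kept at every iteration. Under strong Wolfe steps with fixed constants, failure is a property of the whole class of SSP-rules, and (1.4) is the sharp bound that survives. We close with two remarks.

The first concerns two features of our result that cannot be avoided. Let $F$ be the function of Theorem 2 for $x_0=0$ and $H_0=I$, and consider $f(x)=F(x^{(1)},x^{(2)})$ on $\mathbb R^n$. This function is bounded below and has a Lipschitz continuous gradient. The relations $y_{k-1}^Td_k=0$ and $g_k^Td_k<0$ determine the first two components of $d_k$ up to a positive factor. Every method of the class with $H_0=I$ therefore admits exact steps, satisfying (1.2), whose first two components reproduce the planar orbit. Thus boundedness of the level set cannot be dropped from Theorem 3 (compare [5]).

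If we add $\sum_{i\ge3}(x^{(i)})^2$ to this function, the level sets become bounded. However, a method whose directions stay in the span of its gradients never leaves the plane, and it still fails. So a direction outside that span, which $v_k$ supplies, is also necessary.

The second remark is that Lemmas 3 and 4 use no property of $\bar H_k$ other than the SSP-condition. With $\theta=0$, Theorems 3 and 4 remain true if $\bar H_k$ is any matrix satisfying that condition, with $w_k=0$ when $\hat g_k=0$. Examples are limited-memory BFGS matrices and the inverses of the modified Gauss–Newton matrices in Section 4 of [18], provided that the latter are formed with $y_k$.

Several questions remain. We do not know whether the exponents in Theorem 4 are optimal, or whether one choice of parameters gives both that rate and the conclusion of Theorem 5. For $n\ge3$, the function in Theorem 1 depends on the rule, so the theorem does not exclude almost sure convergence of a randomized rule under Wolfe steps. Finally, Algorithm [R3] has not been tested numerically.
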